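# A Short Proof for Combinatorial $n$-Fold ILPs Without the Steinitz Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Jain, Seetharaman and Zehavi [IPEC 2025] showed that a combinatorial $n$-fold ILP with non-negative variables can be solved in time $\mathcal O(ntq\,(n\Delta(n+1+4r))^r)$. Here $t$ is the width of a block, $r$ is the number of global constraints, $\Delta$ bounds the matrix entries, and $q$ is the sum of the local right-hand sides. Their proof, like the independent one of Rohwedder [ICALP 2025], (1) balances the order in which the blocks are visited, (2) applies the Steinitz Lemma inside every block, and (3) combines the errors of these two steps. We order the blocks by a one-line rule and do the rest by one short induction. Its only tool is that more than $n+r$ vectors in $\mathbb R^{n+r}$ are linearly dependent. The proof also gives the better running time $\mathcal O(tq\,(4(n+r-1)\Delta+1)^r)$.

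**Keywords:** $n$-fold integer linear programs, dynamic programming, rounding

## 1 Introduction

Linear dependence is one of the oldest tools for keeping sums of vectors small; see Bárány's survey [2]. A classical example is the Steinitz Lemma [15, 6]: vectors of norm at most $1$ in $\mathbb R^d$ that add up to zero can be ordered so that no partial sum has norm above $d$.

Eisenbrand and Weismantel [5] used this lemma to speed up Papadimitriou's dynamic program [13] for integer linear programs (ILPs). They read a solution as a walk whose steps are columns of the constraint matrix. After reordering, the walk stays near the segment from the origin to the right-hand side, so only the lattice points near this segment need to be searched.

**Block-structured ILP.** An $n$-fold ILP consists of $n$ small programs tied together by $r$ global constraints. Hemmecke, Onn and Romanchuk [8] gave the first fixed-parameter algorithm for such programs. In the *combinatorial* case, introduced by Knop, Koutecký and Mnich [11], each small program prescribes the sum of its variables. For matrix entries bounded by $\Delta$, the algorithm of Cslovjecsek et al. [4] solves this case in time $(r\Delta)^{\mathcal O(r^2)}(nt)^{1+o(1)}$. If the variables are non-negative and have no upper bounds, the exponent can be made linear in $r$, at the price of putting $n$ in the base [7, 9, 14]. This paper gives a short and self-contained proof of that fact.

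### 1.1 Background and our contribution

**Our setting.** The input consists of matrices $T^{(1)},\dots,T^{(n)}\in\mathbb Z^{r\times t}$, a cost vector $c\in\mathbb Z^{nt}$, a vector $b^{(0)}\in\mathbb Z^r$ and integers $b^{(1)},\dots,b^{(n)}$. The program is

$$\min\{c^\intercal x \mid \mathscr A x=b,\ x\in\mathbb Z_{\ge0}^{nt}\},\tag{$\mathbf P_1$}$$

where

$$\mathscr A=\begin{pmatrix}T^{(1)}&\cdots&T^{(n)}\\ \mathbf 1^\intercal&&\\ &\ddots&\\ &&\mathbf 1^\intercal\end{pmatrix},\qquad b=\begin{pmatrix}b^{(0)}\\ b^{(1)}\\ \vdots\\ b^{(n)}\end{pmatrix}.$$

Let $\Delta\ge1$ be the largest absolute value of an entry of $\mathscr A$, and let $q=b^{(1)}+\dots+b^{(n)}$. We assume that $n,r,t,q\ge1$ and $b^{(1)},\dots,b^{(n)}\ge0$, since the other cases are trivial. Running times count unit-cost arithmetic operations and array accesses.

**Theorem 1.** *The ILP $(\mathbf P_1)$ can be solved in time $\mathcal O(tq\,W^r)$, where $W=4(n+r-1)\Delta+1$. In particular, it can be solved in time $\mathcal O(nt\cdot(n\Delta(n+1+4r))^r\cdot q)$.*

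The second bound is the main theorem of Gupta et al. [7]. It follows from the first because $\Delta\ge1$ gives

$$n\Delta(n+1+4r)-W\ \ge\ \Delta\big((n-1)(n-2+4r)+1\big)\ >\ 0.\tag{1}$$

The proof in [7] first builds an order of the blocks and bounds the imbalance of every block from above and below. It then applies the Steinitz Lemma to each block separately. Finally, it merges the $n$ resulting orders and estimates the two kinds of error together.

Our proof needs no imbalance bound, no rearrangement theorem and no merging. It rests on a stronger induction hypothesis:

> Every *fractional* solution for the right-hand side $(j/q)\,b$, once rounded up, contains the columns of a walk of $j$ steps that visits the blocks in the prescribed order and stays near the segment.

This hypothesis treats all blocks at once, so the error is paid once and not $n$ times. That is why the base of the running time drops to $\mathcal O((n+r)\Delta)$.

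**Related works.** The shortest earlier argument that we know is Rohwedder's [14, Section 3]. He orders the blocks by sorting the fractions $k/b^{(i)}$, which shortens the first step of [7]. He then centers the columns of each block, applies the Steinitz Lemma to them, and adds up the errors, obtaining the base $8nr\Delta+1$.

Jansen, Kahler, Pirotton and Tutas [9] use support bounds and repeated halving. Jansen, Ohnesorge and Schumacher [10] use lexicographically minimal solutions and integer programming in dimension $\mathcal O(r)$. Both algorithms are polynomial in $\log q$, and so are preferable for very large $q$. Their dependence on the other parameters is stated as $(nr\Delta)^{\mathcal O(r)}$, which does not give the exponent $r$ of Theorem 1. There are also Steinitz lemmas for several sequences of equal length, with bounds independent of the number of sequences [12, 3]. We do not use them.

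Several of our ingredients are borrowed:

- The search near a segment is due to Eisenbrand and Weismantel [5].
- The layered graph with a predetermined order of blocks is that of [7, 14].
- Our rule for this order is the eligibility condition in Balinski and Young's quota method of apportionment [1].
- Scaling a fractional solution down and passing to one with few fractional entries is the idea behind Grinberg and Sevast'yanov's proof of the Steinitz Lemma [6].

Our contribution is the induction in Lemma 4, which applies the last idea to the whole program while following a prescribed order of blocks.

**Preliminaries.** We use one textbook fact and include its proof. Ceilings of vectors and inequalities between vectors are entrywise. An entry is *fractional* if it is not an integer.

**Proposition 2.** *For every $z\in\mathbb R^{nt}_{\ge0}$ there is a vector $z'$ with $0\le z'\le\lceil z\rceil$ and $\mathscr Az'=\mathscr Az$ that has at most $n+r$ fractional entries.*

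*Proof.* If more than $n+r$ entries of $z$ are fractional, their columns in $\mathscr A$ are linearly dependent. So some $d\ne0$ supported on these entries has $\mathscr Ad=0$. Move $z$ in direction $d$ until one of them first becomes an integer, and repeat. Each round lowers the number of fractional entries, and every entry stays between its original floor and ceiling. ∎

**Notation.** We write $[m]=\{1,\dots,m\}$ and $T=(T^{(1)}\ \cdots\ T^{(n)})$. Column $k$ of $T^{(i)}$ is $T^{(i)}[\cdot,k]$, and its cost is $c^{(i)}_k$. *Brick* $i$ of a vector in $\mathbb R^{nt}$ consists of the $t$ entries that belong to block $i$. Thus $\mathscr Ax=b$ says that $Tx=b^{(0)}$ and that brick $i$ of $x$ sums to $b^{(i)}$ for every $i\in[n]$.

## 2 Technical Overview

The entries of a solution sum to $q$, so we can build it from zero in $q$ unit steps. We decide in advance which block $M[j]$ is used in step $j$. Any block that is behind its proportional share will do. Let $\operatorname{occ}(i,j)$ be the number of occurrences of $i$ among $M[1],\dots,M[j]$.

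**Lemma 3 (Ordering the blocks).** *In time $\mathcal O(nq)$ one can compute $M\in[n]^q$ such that, for every $j\in[q]$, the block $i=M[j]$ satisfies*

$$\operatorname{occ}(i,j-1)<\frac jq\,b^{(i)}.\tag{2}$$

*Each block $i$ occurs exactly $b^{(i)}$ times in $M$.*

Fix such an $M$ and put $R=2(n+r-1)\Delta$. A *run of length $j$* is a sequence $0=p_0,p_1,\dots,p_j$ in $\mathbb Z^{nt}$ such that, for every $\ell\in[j]$, the vector $p_\ell$ arises from $p_{\ell-1}$ by adding $1$ to one entry of brick $M[\ell]$, and

$$\Big\|Tp_\ell-\frac \ell q\,b^{(0)}\Big\|_\infty\le R.\tag{3}$$

**Lemma 4 (Bounding the partial sums).** *Let $j\in\{0,\dots,q\}$, and let $z\in\mathbb R^{nt}_{\ge0}$ satisfy $\mathscr Az=\frac jq\,b$. Then there is a run of length $j$ with $p_j\le\lceil z\rceil$.*

For $j=q$, the lemma shows that every solution of $(\mathbf P_1)$ is the end of a run. By (3), the vector $Tp_\ell$ has at most $(2R+1)^r=W^r$ possible values at each step. An optimal solution is therefore a shortest path in a small layered graph. Fractional vectors occur only in the analysis, and the algorithm solves no linear program.

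## 3 Proof of Theorem 1

We prove the two lemmas in turn and then give the algorithm.

### 3.1 Ordering the blocks: Proof of Lemma 3

Suppose that $M[1],\dots,M[j-1]$ have been chosen. Summed over all $i\in[n]$, the left side of (2) is $j-1$ and the right side is $j$. Hence some $i$ satisfies (2), and a scan finds it in time $\mathcal O(n)$.

By (2), block $i$ is chosen only while it has occurred fewer than $b^{(i)}$ times, so it occurs at most $b^{(i)}$ times in all. These upper bounds sum to $q$, so each is attained. ∎

### 3.2 Bounding the partial sums: Proof of Lemma 4

We use induction on $j$. For $j=0$, take $p_0=0$. Now let $j\ge1$. We may assume that $z$ has at most $n+r$ fractional entries, since replacing it by the vector $z'$ of Proposition 2 preserves $\mathscr Az$ and does not increase $\lceil z\rceil$.

The induction hypothesis, applied to $\frac{j-1}{j}z$, gives a run $p_0,\dots,p_{j-1}$ with $p_{j-1}\le\lceil\frac{j-1}{j}z\rceil\le\lceil z\rceil$. Let $i=M[j]$. Brick $i$ sums to $\operatorname{occ}(i,j-1)$ in $p_{j-1}$ and to $\frac jq b^{(i)}$ in $z$. By (2), some entry of this brick is strictly smaller in $p_{j-1}$ than in $z$. Add $1$ to that entry of $p_{j-1}$ and call the result $p_j$. Since the entry was an integer, $p_j\le\lceil z\rceil$.

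It remains to check (3) for $p_j$. Both $p_j$ and $z$ lie below $\lceil z\rceil$, and the entries of each sum to $j$. So they have the same $\ell_1$-distance $g$ from $\lceil z\rceil$. This distance is an integer because $p_j$ is integral, and it is less than $n+r$ because $z$ has at most $n+r$ fractional entries. Therefore

$$\Big\|Tp_j-\frac jq\,b^{(0)}\Big\|_\infty=\|T(p_j-z)\|_\infty\le\Delta\,\|p_j-z\|_1\le2g\Delta\le R.\qquad∎$$

*Remark.* The proof does not use that $T$ is integral. Taking $n=1$, $j=q=t$ and $z=\mathbf 1$, it orders any $t$ vectors in $[-\Delta,\Delta]^r$ so that, for every $\ell$, the $\ell$-th partial sum is within $2r\Delta$ of $\ell/t$ times their total. This is the form of the Steinitz Lemma on which [7] and [14] rely, with the same constant. The induction above thus replaces both their arguments and the theorem that they cite.

### 3.3 The algorithm

**Construction.** For $0\le j\le q$, let

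$$B_j=\Big\{v\in\mathbb Z^r:\ \Big\|v-\frac jq\,b^{(0)}\Big\|_\infty\le R\Big\}.$$

The directed graph $G$ has a vertex $(j,v)$ for each $j$ and each $v\in B_j$. For $j\in[q]$, $i=M[j]$ and $k\in[t]$, it has an arc

$$(j-1,\,v)\longrightarrow\big(j,\,v+T^{(i)}[\cdot,k]\big)$$

with label $(i,k)$ and weight $c^{(i)}_k$, whenever both ends are vertices. Equal columns give parallel arcs.

**Algorithm.**

1. Compute $M$ by Lemma 3.
2. Find a shortest path in $G$ from $(0,0)$ to $(q,b^{(0)})$ by relaxing the arcs layer by layer. If there is no such path, report that the program is infeasible.
3. Return the vector $x$ in which $x^{(i)}_k$ is the number of arcs on the path with label $(i,k)$.

**Correctness.** The graph is acyclic, so step 2 is valid even with negative weights. Reading off the labels identifies the paths from $(0,0)$ to $(q,b^{(0)})$ with the runs of length $q$ that have $Tp_q=b^{(0)}$. The weight of such a path is $c^\intercal p_q$. By Lemma 3, brick $i$ of $p_q$ sums to $b^{(i)}$, so $p_q$ is feasible.

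Conversely, let $x$ be feasible. Lemma 4 with $j=q$ and $z=x$ gives a run with $p_q\le x$. The entries of both vectors sum to $q$, so $p_q=x$. Thus the paths yield exactly the feasible solutions, and a shortest path yields an optimal one.

**Running time.** Each $B_j$ is a product of $r$ intervals of at most $W$ integers, and we store its distances in an $r$-dimensional array. Fix $j$ and $k$, and let $a=T^{(M[j])}[\cdot,k]$. The heads of the corresponding arcs form the box $B_j\cap(B_{j-1}+a)$. We sweep this box with $r$ nested loops, updating the array addresses of head and tail as we go. The sweep takes time $\mathcal O(W+W^2+\dots+W^r)=\mathcal O(W^r)$, so step 2 takes time $\mathcal O(tq\,W^r)$.

Reading the input, computing $M$ and tracing the path take time $\mathcal O(nrt+nq+rq)$. This is within the same bound, because $W^r\ge(n+r)^r\ge nr$. Together with (1), this proves Theorem 1. ∎

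## 4 Dealing with inequalities in constraints

Let $(\mathbf P_2)$ be the variant of $(\mathbf P_1)$ in which each of the $r$ global constraints may use $\le$, $=$ or $\ge$, and each of the $n$ local constraints may use $\le$ or $=$. As in [11, 7, 14], slack variables reduce it to $(\mathbf P_1)$.

First, add a zero column of cost zero to every block whose local constraint is an inequality, and make that constraint an equation. Negate every global constraint that uses $\ge$.

The local constraints imply $\|Tx\|_\infty\le\Delta q$. In a global inequality we may therefore lower the right-hand side to $\Delta q$ if it is larger. The slack of a feasible solution in such a row is then an integer between $0$ and $2\Delta q$.

Now add one block with $b^{(n+1)}=2r\Delta q$. Its columns, all of cost zero, are the zero vector and the unit vector $e_k$ for each global inequality $k$. Make all global constraints equations. The unit vectors supply the slacks, and the zero column takes up the rest of $b^{(n+1)}$. Hence the feasible solutions of the new program project exactly onto those of $(\mathbf P_2)$, and costs are preserved.

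Finally, give all blocks the same width by repeating columns together with their costs. The result has $n+1$ blocks of width at most $t+r$, the same $r$ and $\Delta$, and local right-hand sides that sum to $(1+2r\Delta)q$. Theorem 1 gives the following.

**Corollary 5.** *The ILP $(\mathbf P_2)$ can be solved in time $\mathcal O\big(qr\Delta(t+r)\,(4(n+r)\Delta+1)^r\big)$.*

This implies the bound $\mathcal O\big(qrt\,((n+1)\Delta(n+2+4r))^{r+1}\big)$ of [7], by $t+r\le t(r+1)$ and by (1) with $n+1$ in place of $n$.

## 5 Applications

Gupta et al. [7] derive their results on lobbying, string problems and equitable coloring from their bound for $(\mathbf P_2)$, so Corollary 5 can be substituted in each of them. We spell out two cases in which the smaller base shows.

### 5.1 Lobbying in multiple referenda

In Lobbying we are given a binary $w\times m$ matrix. We must overwrite as few rows as possible with ones, so that every column has a strict majority of ones.

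Create one block for each distinct row, with the multiplicity of that row as its right-hand side. The block has two columns: the row itself at cost $0$, and the all-ones vector at cost $1$. The $m$ global constraints require every coordinate of the sum to be at least $\lfloor w/2\rfloor+1$. Here $n\le2^m$, $r=m$, $t=2$, $\Delta=1$ and $q=w$, and we apply Corollary 5.

**Corollary 6.** *Lobbying can be solved in time $2^{m^2+\mathcal O(m)}\cdot w$.*

### 5.2 Stringology

In Binary Closest String we are given an integer $d$ and $k$ binary strings of length $L$. We seek a binary string within Hamming distance $d$ of each of them.

Write the strings as the rows of a matrix. Create one block for each distinct column $\tau\in\{0,1\}^k$, with the multiplicity of $\tau$ as its right-hand side. The block has the columns $\tau$ and $\mathbf 1-\tau$, both of cost zero. They record the mismatches caused by writing $0$ and $1$, respectively, in such a position. The $k$ global constraints bound every coordinate of the sum by $d$. Here $n\le2^k$, $r=k$, $t=2$, $\Delta=1$ and $q=L$, and we again apply Corollary 5.

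**Corollary 7.** *Binary Closest String can be solved in time $2^{k^2+\mathcal O(k)}\cdot L$.*

For these two programs, the bound of [7] has leading exponents $2m^2$ and $2k^2$.
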